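# Typicality Decoding: The Sharp Sample Threshold for Learning Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to recover the graph of a Gaussian graphical model with $p$ nodes, maximum degree $d$, and partial correlations of magnitude at least $\kappa$ on the edges. No assumption is made on the condition number. For every fixed $\kappa\in(0,1)$, every $p>d$, and $d\to\infty$, we prove that recovery has a sharp threshold at
$$n\sim d\Big(\frac{2\log p}{\log d}-1\Big).$$
Above the threshold, a typicality decoder succeeds with probability tending to one. Below it, the worst-case success probability of every estimator tends to zero. The previous upper bound, $O(d\kappa^{-2}\log p)$, is of larger order. For arbitrary $\kappa$, we prove the bound $O(d\log p/\log(1+d\kappa^2))$. For $\kappa\le1/2$, this is optimal up to a constant whenever $d\kappa^2$ is bounded or is at least a fixed power of $d$.

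## 1 Introduction

A Gaussian graphical model encodes the conditional independence relations of a Gaussian vector in the zero pattern of its precision matrix. Structure learning asks for this pattern, given independent samples. The problem has three natural parameters: the dimension $p$, the maximum degree $d$, and the minimum edge strength $\kappa$.

These parameters alone suffice to bound the sample complexity, however ill-conditioned the model is [1]. The correct dependence on them has remained open. Kelner, Koehler, Meka and Moitra [2] point out that the known upper and lower bounds differ, and that it is unknown which is loose.

In this paper, we determine the sample complexity, including its leading constant, when the degree grows and $\kappa$ is fixed or decays more slowly than every power of $d$. We also determine its order for every polynomial scaling $\kappa=d^{-a}$.

### 1.1 Previous Work

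Wang, Wainwright and Ramchandran [3] proved the following lower bound, which we quote in the form given in [1]:
$$n>\max\left\{\frac{\log\binom{p-d}{2}-1}{4\kappa^2},\ \frac{2\big(\log\binom pd-1\big)}{\log\big(1+\frac{d\kappa}{1-\kappa}\big)-\frac{d\kappa}{1+(d-1)\kappa}}\right\}.\tag{1}$$
The first term is the cost of locating one weak edge. The second is the cost of locating a clique.

The best general upper bound we know of is $O(d\kappa^{-2}\log p)$, due to Misra, Vuffray and Lokhov [1]. A faster algorithm with the same guarantee appears in [2]. For $d\le\sqrt p$ and $\kappa\le1/2$, this bound exceeds (1) by a factor of order $\min\{d,\kappa^{-2}\log(1+d)\}$. The optimal order $\kappa^{-2}\log p$ is known for attractive models, which always have $d\le\kappa^{-2}$ [2].

Neighborhood selection [4], the graphical Lasso [5], CLIME [6], and entrywise estimation [7] are computationally efficient. Their guarantees involve further quantities, such as incoherence parameters or spectral bounds. A node of degree $d$ forces the normalized precision matrix to have spectral norm at least $\kappa\sqrt d$, so a bounded spectrum excludes the regime of our threshold.

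For sparse regression with an isotropic design and a binary signal, Reeves, Xu and Zadik [8] found a sharp threshold of a related form. Typicality decoders for sparse regression were studied by Akçakaya and Tarokh [9]. In our problem, the design covariance, the coefficients, and the scale of each variable are all unknown.

### 1.2 Contributions

Our main result is the sharp threshold. It shows that (1) has the correct leading constant when $\log d=o(\log p)$. When $p$ is polynomial in $d$, it shows that (1) falls short by an additive term $(1+o(1))d$.

The main difficulty is that the threshold lies below the order $d\log(p/d)$ at which sparse empirical variances concentrate uniformly. Even the scales of the variables, relative to which edge strength is defined, are therefore unavailable from the usual regression estimates. We overcome this with a double-counting argument over the whole graph. It shows that two models that both fit the data must nearly agree on every scale.

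We also give a non-asymptotic bound for all $(p,d,\kappa)$. This bound determines, for all $\kappa\le1/2$, the order of the sample complexity of recovering a single neighborhood.

The results are information-theoretic, and neither of our estimators runs in polynomial time when $d$ grows. For the whole graph, a factor $O(\log d/\log\log d)$ remains open in the range $1\ll d\kappa^2\le d^{o(1)}$.

## 2 Problem Setup and Proposed Algorithms

**Setup:** For a positive definite $p\times p$ matrix $\Theta$, let $G(\Theta)$ be the graph whose edges are the pairs $i\ne j$ with $\Theta_{ij}\neq0$. Write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. For $1\le d<p$, let $\mathcal G(p,d,\kappa)$ contain all $\Theta$ whose graph has maximum degree at most $d$ and which satisfy
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{on every edge}.$$
We observe $X\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=\Theta^{-1}$. The parameters $d$ and $\kappa$ are known. Throughout, $k=d+1$.

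Let $\|v\|_\Sigma^2=v^T\Sigma v$. By the Cauchy–Schwarz inequality,
$$v_j^2/\Theta_{jj}\le\|v\|_\Sigma^2\qquad\text{for all }v\text{ and }j.\tag{2}$$
For $i\notin A$, let $\sigma^2_\Theta(i|A)$ be the conditional variance of variable $i$ given the variables in $A$. Let $\mathrm{RSS}(i|A)$ be the residual sum of squares from regressing column $i$ on the columns in $A$, and set $\hat\sigma^2(i|A)=\mathrm{RSS}(i|A)/(n-|A|)$.

**Typicality decoder:** Given $\epsilon\in(0,1)$, set
$$\lambda=\frac1{1+\epsilon},\qquad\alpha=1-\lambda,\qquad\zeta=\frac{\alpha^2}8,\qquad m=k^{1-\zeta}.$$
The *light coordinates* of a vector $v\ne0$ are
$$L_\Theta(v)=\Big\{j:\ 0<\frac{v_j^2}{\Theta_{jj}}<\frac{\|v\|_\Sigma^2}{m}\Big\}.$$
The rest of the support has a short description. As a result, the number of light coordinates controls how far the empirical variance of $v$ can fall below its true variance.

**Definition 2.1.** The data $X$ are *typical for* $\Theta$ if the following hold.

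- **(T1)** For every $i$, we have $\|X\Theta e_i\|^2\le2n\Theta_{ii}$.
- **(T2)** For every $k$-sparse $v\ne0$,
$$\|Xv\|^2\ge n\,k^{-\lambda|L_\Theta(v)|/k-\zeta}\,\|v\|_\Sigma^2.$$
- **(T3)** If $S$ is the support of a $k$-sparse $v\neq0$ with $L_\Theta(v)=\emptyset$, then for every $i\in S$,
$$e^{-\kappa^2/8}\le\frac{\hat\sigma^2(i|S\setminus\{i\})}{\sigma_\Theta^2(i|S\setminus\{i\})}\le e^{\kappa^2/8}.$$

> **Algorithm 1 (Typicality decoder).** Go through the graphs on $p$ nodes in a fixed order. Return the first one that equals $G(\Theta)$ for some $\Theta\in\mathcal G(p,d,\kappa)$ for which $X$ is typical. If there is none, return the empty graph.

For each graph, the condition on $X$ is semialgebraic by the Tarski–Seidenberg theorem. The estimator is therefore measurable.

**Neighborhood tournament:** For weak edges, we compare regression coefficients instead of variances. The scale estimates in Step 1 below, and the device of regressing on the union of two candidate sets, come from [1]. Selection by pairwise tests goes back to Le Cam and Birgé [10]. For a sufficiently large universal constant $C_1$, set
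$$\rho=C_1(1+d\kappa^2)^{1/6},\qquad\tau=\frac{\kappa}{3\sqrt{2\rho}}.$$

> **Algorithm 2 (Neighborhood tournament).** Split the data into two parts of $n'=\lfloor n/2\rfloor$ rows.
>
> 1. On the first part, compute $\hat s_j=2n'/\min_{|A|\le d}\mathrm{RSS}(j|A)$ for every $j$. Multiply column $j$ of the second part by $\sqrt{\hat s_j}$, and call the result $Y$.
> 2. For each node $i$ and each $U\not\ni i$ with $|U|\le2d$, let $\hat\beta^U$ be the least-squares coefficients of $Y_i$ on $Y_U$. For $S\subseteq U$, define
> $$B(S,U)=\{b\in\mathbb R^U:\ |b_j|\ge2\tau\text{ on }S,\ \ |b_j|\le\tau\text{ on }U\setminus S\},$$
> $$\Delta(S,U)=\min_{b\in B(S,U)}\|Y_U(\hat\beta^U-b)\|.$$
> 3. Say that $S$ *beats* $S'$ if $\Delta(S,S\cup S')<\Delta(S',S\cup S')$. Among sets of at most $d$ nodes other than $i$, return as $N(i)$ the one that beats all others. Declare failure if there is none.

## 3 Theoretical Bounds

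The proofs appear in the supplementary material.

### 3.1 General Results

**Preliminary definitions:** The minimax success probability is
$$P^*(n)=\sup_{\hat G}\ \inf_{\Theta\in\mathcal G(p,d,\kappa)}\mathbb P_\Theta\big[\hat G(X)=G(\Theta)\big].$$
It is non-decreasing in $n$. Let $n^*$ be the least $n$ with $P^*(n)\ge1/2$, and define
$$n_0=k+\frac{2k\log(p/k)}{\log k}=k\Big(\frac{2\log p}{\log k}-1\Big).$$

**Main result:** The following theorem covers every fixed $\kappa\in(0,1)$ and places no upper bound on $p$.

**Theorem 3.1.** *Consider any sequence of parameters with*
$$d\to\infty,\qquad p\ge d+1,\qquad\log\frac1{\kappa(1-\kappa)}=o(\log d),$$
*and fix $\epsilon\in(0,1)$.*

*(i) If $n\ge(1+\epsilon)n_0$, then Algorithm 1 returns the true graph with probability $1-o(1)$, uniformly over $\mathcal G(p,d,\kappa)$.*

*(ii) If $n\le(1-\epsilon)n_0$, then $P^*(n)\to0$.*

*In particular, $n^*=(1+o(1))\,d\,(2\log p/\log d-1)$.*

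The two terms of $n_0$ can be interpreted through a hidden clique. The first $k$ samples are absorbed by its unknown real weights. Each further sample supplies about $\frac12\log k$ nats toward the $k\log(p/k)$ nats that specify its location.

The next result is non-asymptotic and allows arbitrarily weak edges.

**Theorem 3.2.** *There are universal constants $c,C>0$ for which the following hold.*

*(i) For all $1\le d<p$, $\kappa\in(0,1)$ and $\delta\in(0,1/2]$, Algorithm 2 recovers every neighborhood with probability at least $1-\delta$, provided that*
$$n\ge\frac{C\,d\log(p/\delta)}{\log(1+d\kappa^2)}.$$

*(ii) If $p\ge4$ and $\kappa\le1/2$, then*
$$n^*\ge c\Big(\frac1{\kappa^2}+\frac d{\log(1+d)}\Big)\log p.$$

When $d\le p^{1-\Omega(1)}$, part (ii) has the same order as (1). Its new content concerns larger $d$.

### 3.2 Results for Specific Settings

**Constant edge strength:** Theorem 3.1 immediately gives the following.

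**Corollary 3.1.** *Fix $\kappa\in(0,1)$ and let $d\to\infty$. If $\log d=o(\log p)$, then $n^*\sim2d\log p/\log d$. If $p=d^{a+o(1)}$ with $a\ge1$, then $n^*\sim(2a-1)d$.*

In the first case, $n^*$ is asymptotic to the bound (1). In the second, (1) gives $(2a-2+o(1))d$, whereas the upper bound of [1] has order $d\log d$.

**Weak edges:** Comparing the two parts of Theorem 3.2 gives the next result.

**Corollary 3.2.** *Let $p\ge4$ and $\kappa\le1/2$. If $d\kappa^2=O(1)$, then $n^*\asymp\kappa^{-2}\log p$. If $d\kappa^2\ge d^{\gamma}$ for a fixed $\gamma>0$, then $n^*\asymp d\log p/\log(1+d)$.*

In general, the ratio of the two bounds is at most a constant times
$$\frac{\min\{d\kappa^2,\log(1+d)\}}{\log(1+d\kappa^2)}=O\Big(\frac{\log d}{\log\log d}\Big).$$

**Recovering one neighborhood:** Suppose that only $N(1)$ is sought. The maximum degree is still at most $d$, but only the edges at node $1$ are assumed to have strength at least $\kappa$. For this problem there is no gap.

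**Corollary 3.3.** *For all sufficiently large $p$, all $1\le d\le\sqrt p$, and all $\kappa\le1/2$, the minimax sample complexity of recovering $N(1)$ is within universal constant factors of $d\log p/\log(1+d\kappa^2)$.*

Any improvement in the order of Theorem 3.2(i) for such $d$ must therefore use the strength of edges away from the node being examined.

## 4 Conclusion

We have established the following.

- **A sharp threshold:** For fixed or slowly varying $\kappa$, structure learning passes from impossible to possible at $d(2\log p/\log d-1)$ samples.
- **The accuracy of the classical lower bound:** In this regime, (1) is asymptotically exact when $d=p^{o(1)}$. Otherwise it misses an additive term $d$.
- **Weak edges:** The order of the sample complexity is determined for every polynomial scaling of $\kappa$ in $d$.

The order in the range $1\ll d\kappa^2\le d^{o(1)}$ remains open, as does the leading constant when $\kappa$ is polynomially small in $d$.

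---

# Supplementary Material

## A Auxiliary Results

We use the following standard facts.

- **Chi-squared tails.** The Chernoff bound gives $\mathbb P[\chi^2_\nu\le x\nu]\le(ex)^{\nu/2}$ for $x>0$, and $\mathbb P[\chi_\nu^2>2\nu]\le e^{-\nu/8}$. It also gives $\mathbb P[|\log(\chi^2_\nu/\nu)|>x]\le2e^{-\nu x^2/8}$ for $x\in(0,1]$.
- **Operator norm** [13]. An $n\times s$ standard Gaussian matrix has norm above $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$.
- **Gaussian isoperimetry** [12]. Let $\xi\sim\mathcal N(0,\sigma^2I)$, and let $f$ be $1$-Lipschitz with $\mathbb P[f(\xi)\le0]\ge1/2$. Then $\mathbb P[f(\xi)\ge t]\le e^{-t^2/(2\sigma^2)}$ for $t>0$.
- **Wishart matrices** [14]. A standard $r\times r$ Wishart matrix with $\nu\ge r$ degrees of freedom has density proportional to $(\det W)^{(\nu-r-1)/2}e^{-\operatorname{tr}W/2}$. Its determinant is distributed as a product of independent variables $\chi^2_{\nu-r+1},\dots,\chi_\nu^2$. We also use $\mathbb E[1/\chi_l^2]=1/(l-2)$ for $l\ge3$.

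Our first lemma is a weighted form of the dual Sudakov inequality [11]. The proof is Talagrand's shift argument [12, Sec. 3.3].

**Lemma A.1.** *Suppose that $\Theta_{jj}\le1$ for all $j$. Let $V$ be a finite set of nonzero vectors such that distinct elements of $V\cup\{0\}$ are at $\ell_\infty$-distance at least $t$. If $M>0$ and $q:=2pe^{-Mt^2/8}\le1/2$, then*
$$\sum_{v\in V}e^{-M\|v\|_\Sigma^2/2}\le2q.$$

*Proof.* Let $\mu=\mathcal N(0,\Theta/M)$ and $B=(-t/2,t/2)^p$. A union bound gives $\mu(B)\ge1-q$. Since $B$ is symmetric,
$$\mu(v+B)=e^{-M\|v\|_\Sigma^2/2}\int_B\cosh(Mv^T\Sigma x)\,d\mu(x)\ge e^{-M\|v\|_\Sigma^2/2}\mu(B).$$
The sets $v+B$, for $v\in V\cup\{0\}$, are disjoint. Hence the sum is at most $(1-\mu(B))/\mu(B)\le2q$. ∎

**Lemma A.2.** *For each $\Theta$, there is a family $\mathcal F$ of at most $2(4p)^{16m}$ sets such that every $v\ne0$ satisfies $\operatorname{supp}(v)=F\cup L_\Theta(v)$ for some $F\in\mathcal F$.*

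*Proof.* Replacing $v_j$ by $v_j/\sqrt{\Theta_{jj}}$ and $\Theta_{ij}$ by $\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ preserves $\|v\|_\Sigma$ and $L_\Theta(v)$. We may therefore assume that $\Theta$ has unit diagonal. By homogeneity, we may also assume $\|v\|_\Sigma=1$.

Put $t=1/(2\sqrt m)$. Take a maximal subset of $\{w:\|w\|_\Sigma\le1\}$ that contains $0$ and has pairwise $\ell_\infty$-distances at least $t$. Lemma A.1 with $M=32m\log(4p)$, for which $q=1/2$, shows that it has at most $1+(4p)^{16m}$ elements. Let $\mathcal F$ consist of the sets $F_w=\{j:|w_j|\ge t\}$, as $w$ ranges over these elements.

By maximality, some $w$ has $\|v-w\|_\infty<t$, and then $F_w\subseteq\operatorname{supp}(v)$. Every coordinate of the support that is not light has $|v_j|\ge2t$, so it belongs to $F_w$. ∎

**Lemma A.3.** *Let $Z$ be an $n\times s$ standard Gaussian matrix with $s\le n$. For $h\in(0,1]$ and $K=2+\sqrt{\log(1/h)}$,*
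$$\mathbb P\Big[\min_{\|u\|=1}\|Zu\|^2\le hn\Big]\le(11K)^n\,h^{(n-s)/2}.$$

*Proof.* We have $\|Z\|\le K\sqrt n$ except with probability $h^{n/2}$. The unit sphere has a $(\sqrt h/K)$-net of size at most $(3K/\sqrt h)^s$. If the stated event and the norm bound both hold, then some net point $u$ has $\|Zu\|^2\le4hn$. For a fixed $u$, this has probability at most $(4eh)^{n/2}$. Since $3\sqrt{4e}<10$, the total probability is at most $(1+(10K)^n)h^{(n-s)/2}$. ∎

We apply Lemma A.3 to $Z=X_S\Sigma_{SS}^{-1/2}$. It then bounds $\|Xv\|^2/\|v\|_\Sigma^2$ from below, simultaneously for all $v$ supported on $S$.

## B Proof of Achievability at the Threshold (Theorem 3.1(i))

We show that the data are typical for the true model with high probability. We then show, deterministically, that all models for which the data are typical have the same graph. Together these statements prove the claim.

Throughout, $k$ is large enough that $k^\zeta\ge2$ and $\kappa^2\ge k^{-\zeta}$.

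**Lemma B.1.** *The data are typical for the true $\Theta$ with probability $1-o(1)$, uniformly in $\Theta$.*

*Proof.* Since $\lambda n\ge n_0\ge k\log p/\log k\ge k$, we have
$$\log p\le\frac{n\log k}k,\qquad n-k\ge\alpha n,\qquad\lambda(n-k)\ge n_0-k=\frac{2k\log(p/k)}{\log k}.\tag{3}$$
In particular, the family of Lemma A.2 satisfies $\log|\mathcal F|=O(nk^{-\zeta}\log k)$.

*Condition (T1).* Each $\|X\Theta e_i\|^2/\Theta_{ii}$ is a $\chi_n^2$ variable. The failure probability is thus at most $pe^{-n/8}=o(1)$.

*Condition (T2).* Fix $\ell\in\{0,\dots,k\}$. By Lemma A.2, the number of possible supports of a vector with $\ell$ light coordinates is at most
$$|\mathcal F|\binom p\ell\le|\mathcal F|\Big(\frac pk\Big)^\ell\frac{k^\ell}{\ell!}\le|\mathcal F|\Big(\frac pk\Big)^\ell e^k.$$
Apply Lemma A.3 to each such support of size at most $k$, with $h=k^{-\lambda\ell/k-\zeta}\ge k^{-2}$. By (3),
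$$h^{(n-k)/2}\le(p/k)^{-\ell}\,k^{-\zeta\alpha n/2}.$$
The factors $(p/k)^\ell$ cancel. Summing over $\ell$, the failure probability is at most
$$(k+1)\,|\mathcal F|\,e^k\big(22+11\sqrt{2\log k}\big)^nk^{-\zeta\alpha n/2}=\exp\Big(O(n\log\log k)-\frac{\zeta\alpha}2n\log k\Big)=o(1).$$

*Condition (T3).* Every relevant support $S$ belongs to $\mathcal F$. For fixed $S$ and $i$, the ratio in (T3) is distributed as $\chi_\nu^2/\nu$, with $\nu=n-|S|+1\ge\alpha n$. The failure probability is at most
$$2k|\mathcal F|\exp(-\alpha n\kappa^4/512).$$
This tends to zero because $\kappa^4=k^{-o(1)}$, $n\ge k$, and $\log|\mathcal F|=O(nk^{-\zeta}\log k)$. ∎

**Lemma B.2.** *If $X$ is typical for both $\Theta,\Theta'\in\mathcal G(p,d,\kappa)$, then $G(\Theta)=G(\Theta')$.*

*Proof.* Write $N'$ for neighborhoods in $G(\Theta')$. Put $\eta=\alpha/2$, so that $4\zeta=\alpha\eta$ and $\eta\le1/4$. Define
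$$b_j=\log_k\frac{\Theta'_{jj}}{\Theta_{jj}},\qquad I_+=\{j:b_j>\eta\},\qquad I_-=\{j:b_j<-\eta\}.$$
Exchanging the two models negates $b$ and exchanges $I_+$ with $I_-$.

**Step 1: Local inequalities.** For each $i$, let
$$v^i=\frac{\Theta'e_i}{\sqrt{\Theta'_{ii}}},\qquad L_i=L_\Theta(v^i),\qquad x_i=\frac{|L_i|}k.$$
The support of $v^i$ is $N'[i]$, so $L_i\subseteq N'[i]$ and $x_i\le1$.

Condition (T1) for $\Theta'$ gives $\|Xv^i\|^2\le2n\le k^\zeta n$. Condition (T2) for $\Theta$ then gives
$$\|v^i\|_\Sigma^2\le k^{\lambda x_i+2\zeta}.$$
For $j\in N'[i]$, the edge strength assumption on $\Theta'$ yields
$$\frac{(v_j^i)^2}{\Theta_{jj}}\ge\kappa^2k^{b_j}\ge k^{b_j-\zeta}.$$
The left side is at most $\|v^i\|_\Sigma^2$ by (2). If $j\in L_i$, it is less than $k^{\zeta-1}\|v^i\|_\Sigma^2$. Consequently,
$$b_j\le\lambda x_i+\alpha\eta\quad(j\in N'[i]),\qquad\qquad1+b_j\le\lambda x_i+\alpha\eta\quad(j\in L_i).\tag{4}$$
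The second inequality gives $b_j\le-\alpha(1-\eta)<-\eta$ for $j\in L_i$. Hence
$$L_i\subseteq I_-\qquad\text{for every }i.\tag{5}$$

Now suppose that $N'[i]$ meets $I_+$. The first inequality in (4) gives $\eta<\lambda x_i+\alpha\eta$. Since $\lambda+\alpha=1$, this implies $x_i>\eta$, and therefore $\lambda x_i+\alpha\eta<x_i$. For every such $i$, we obtain
$$b_j<x_i\quad(j\in N'[i]),\qquad\qquad1+b_j<x_i\quad(j\in L_i).\tag{6}$$
In particular, each $i\in I_+$ has $L_i\ne\emptyset$ and $b_i<1$. By symmetry, $|b_j|<1$ for all $j$.

**Step 2: Double counting.** Give node $j$ the positive weight $w_j=1/(1-|b_j|)$, and let $u_j=|N'[j]\cap I_+|$. Consider a pair $i\in I_+$ and $j\in L_i$.

We have $j\in I_-$ by (5). Applying (6) at node $i$ gives
$$|L_i|=kx_i>k(1+b_j)=k/w_j.$$
Since $i\in N'[j]$, we have $u_j\ge1$, and (6) also applies at node $j$. It gives $b_i<x_j$. By (5), the subset $L_j$ of $N'[j]$ is disjoint from $I_+$, so
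$$u_j\le k-|L_j|=k(1-x_j)<k(1-b_i)=k/w_i.$$
These two bounds imply $w_i/|L_i|<w_j/u_j$.

Each $j$ lies in $L_i$ for at most $u_j$ nodes $i\in I_+$. Thus, if $I_+\ne\emptyset$,
$$\sum_{i\in I_+}w_i=\sum_{i\in I_+}\sum_{j\in L_i}\frac{w_i}{|L_i|}<\sum_{i\in I_+}\sum_{j\in L_i}\frac{w_j}{u_j}\le\sum_{j\in I_-}w_j.$$
It follows that $I_-\ne\emptyset$. Exchanging the models now gives the reverse strict inequality, which is a contradiction. Hence $I_+=\emptyset$, and by symmetry $I_-=\emptyset$. By (5), every $L_i$ is empty.

**Step 3: Comparing the graphs.** We have shown that $v^i$ has no light coordinates with respect to $\Theta$. It has none with respect to $\Theta'$ either, because $\|v^i\|_{\Sigma'}=1$ and $(v_j^i)^2/\Theta'_{jj}\ge\kappa^2\ge1/m$ on its support.

Condition (T3) therefore applies to $S=N'[i]$ in both models. Since $\sigma^2_{\Theta'}(i|N'(i))=1/\Theta'_{ii}$, we get
$$\sigma_\Theta^2(i|N'(i))\le e^{\kappa^2/4}/\Theta'_{ii}.$$
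Multiplying by the same inequality with the models exchanged gives
$$\big[\Theta_{ii}\,\sigma_\Theta^2(i|N'(i))\big]\big[\Theta'_{ii}\,\sigma_{\Theta'}^2(i|N(i))\big]\le e^{\kappa^2/2}<1+\kappa^2.\tag{7}$$
Each bracket is at least one. If a set $A$ omits a neighbor $j$ of $i$, then, as in [2, Lemma 1],
$$\Theta_{ii}\,\sigma_\Theta^2(i|A)\ge\Theta_{ii}\,\sigma_\Theta^2\big(i\,\big|\,[p]\setminus\{i,j\}\big)=\Big(1-\frac{\Theta_{ij}^2}{\Theta_{ii}\Theta_{jj}}\Big)^{-1}\ge1+\kappa^2.$$
The same holds for $\Theta'$. Thus (7) forces both $N(i)\subseteq N'(i)$ and $N'(i)\subseteq N(i)$. ∎

## C Proof of the Converse at the Threshold (Theorem 3.1(ii))

We use hidden cliques, as in [3], but give them random real weights.

Let $Q$ be the law of a standard Gaussian $n\times p$ matrix. Suppose that $J$ distributions $P_S$ have densities $\Lambda_S$ with respect to $Q$. An estimator that outputs $S$ with probability $\phi_S(X)$ has average success probability $\bar P=J^{-1}\sum_S\mathbb E_Q[\Lambda_S\phi_S]$. Since $\sum_S\phi_S\le1$, truncation at any $T>0$ and the Cauchy–Schwarz inequality give, respectively,
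$$\bar P\le\max_SP_S[\Lambda_S>T]+\frac TJ,\qquad\qquad\bar P\le\Big(\frac{\max_S\mathbb E_Q\Lambda_S^2}J\Big)^{1/2}.\tag{8}$$

**Lemma C.1.** *For all $p>d\ge5$ and $\kappa\in(0,1)$, we have $P^*(d-4)\le\sqrt{3/d}$.*

*Proof.* Put $n=d-4$ and $s=d-2$. Choose an $s$-set $S$ uniformly, choose $u$ uniformly on the unit sphere of $\mathbb R^S$, and let $\Theta=I+tuu^T$. Almost surely, the graph is the clique on $S$. As $t\to\infty$, all edge strengths tend to one, so $\mathbb P[\Theta\in\mathcal G(p,d,\kappa)]\to1$. It suffices to bound the average success probability uniformly in $t$.

The covariance is $I-\frac t{1+t}uu^T$. A sample with this covariance can be generated from one with covariance $I-uu^T$, without knowing $u$: multiply it by $\sqrt{t/(1+t)}$ and add independent $\mathcal N(0,I/(1+t))$ noise. We may therefore give the estimator samples with covariance $I-uu^T$.

Let $P_S$ be the resulting law, averaged over $u$. Under both $P_S$ and $Q$, the columns outside $S$ are standard Gaussian and independent of $X_S$. Under both, the law of $X_S$ is invariant under right multiplication by orthogonal matrices. Hence the conditional law of $X$ given $W=X_SX_S^T$ is the same in the two cases.

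The $n\times n$ matrix $W$ is Wishart, with $s-1$ degrees of freedom under $P_S$ and $s$ under $Q$. Writing $D=\det W$, we find that $\Lambda_S=D^{-1/2}/\mathbb E_QD^{-1/2}$. By Jensen's inequality,
$$\mathbb E_Q\Lambda_S^2\le\mathbb E_Q[D^{-1}]\,\mathbb E_Q[D]=\prod_{l=3}^s\frac l{l-2}=\binom s2.$$
There are $J=\binom ps\ge\binom{d+1}3$ choices of $S$, and $\binom s2/J\le3/d$. The second bound in (8) completes the proof. ∎

Now let $n\le(1-\epsilon)n_0$. If $n\le d-4$, then Lemma C.1 applies. Otherwise, give the estimator six more samples, so that
$$k+2\le n\le(1-\epsilon)n_0+6.$$

Set $t^2=\kappa/(1-\kappa)$, and note that $|\log t|=o(\log k)$. Choose a $k$-set $S$ uniformly. Let the coordinates of $v$ be independent and uniform on $[t,2t]$ within $S$, and zero elsewhere. Put $\Theta=I+vv^T$. Its graph is the clique on $S$, and each edge has strength at least $t^2/(1+t^2)=\kappa$. Thus $\Theta\in\mathcal G(p,d,\kappa)$.

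Given $v$, the likelihood ratio with respect to $Q$ is
$$(1+\|v\|^2)^{n/2}e^{-\|Xv\|^2/2}.\tag{9}$$
Let $R=1+4kt^2=k^{1+o(1)}$. Averaging (9) over $v$, and extending the integral to all of $\mathbb R^S$, gives
$$\Lambda_S\le R^{n/2}\,t^{-k}(2\pi)^{k/2}\det(X_S^TX_S)^{-1/2}.$$

Under the model with parameter $v$, we have $\det(X_S^TX_S)=D/(1+\|v\|^2)$, where $D$ is distributed as a product of independent variables $\chi^2_{n-k+1},\dots,\chi_n^2$. Since $n\ge k+2$, we have $\mathbb E[D^{-1}]\le1/k!$. By Markov's inequality, $D\ge(k-1)!$ with probability at least $1-1/k$. Hence $P_S[\Lambda_S>T]\le1/k$, where
$$T=\frac{R^{(n+1)/2}(2\pi)^{k/2}}{t^k\sqrt{(k-1)!}},\qquad\log T=\frac{n-k}2\log k+o(n\log k).$$

On the other hand,
$$\log J=\log\binom pk\ge k\log\frac pk=\frac{n_0-k}2\log k.$$
The first bound in (8) now yields
$$P^*(n)\le\frac1k+\exp\Big(-\big(\tfrac\epsilon2-o(1)\big)\,n_0\log k\Big)\longrightarrow0.$$
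∎

## D Proof of the Non-Asymptotic Bounds (Theorem 3.2)

**Upper bound:** Put $z=d\kappa^2$. By changing $C$, we may assume that $n'\ge Cd\log(p/\delta)/\log(1+z)$. The inequalities $\log(1+z)\le\log p$ and $\log(1+z)\le z/\sqrt{1+z}$ then give
$$n'\ge Cd,\qquad n'\kappa^2\ge C\sqrt{1+z}\,\log(p/\delta).\tag{10}$$

**Step 1: Sparse singular values.** Choose $C_1\ge1$ so that $11(2+\sqrt{\log x})\le x^{1/8}$ for all $x\ge C_1$. For either part $\tilde X$ of the data, consider the event
$$\|\tilde Xv\|^2\ge\frac{n'}\rho\|v\|_\Sigma^2\qquad\text{for all }2d\text{-sparse }v.\tag{11}$$
Since $n'\ge4d$, Lemma A.3 bounds its failure probability by
$$p^{2d}\rho^{-n'/8}\le p^{2d}(1+z)^{-n'/48}\le\delta/4$$
for sufficiently large $C$. The event is unaffected by rescaling the variables.

**Step 2: Scales.** By (10), the first part also satisfies $\|\tilde X\Theta e_j\|^2\le2n'\Theta_{jj}$ for all $j$, except with probability $pe^{-n'/8}\le\delta/4$. This bound, together with (11) and (2), implies
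$$\frac{n'}{\rho\,\Theta_{jj}}\le\min_{|A|\le d}\mathrm{RSS}(j|A)\le\frac{2n'}{\Theta_{jj}}.$$
Hence $\Theta_{jj}\le\hat s_j\le2\rho\Theta_{jj}$.

Condition on such a first part. From now on, let $\Theta$ and $\Sigma$ refer to the rescaled variables. The graph and its edge strengths are unchanged, and $1/(2\rho)\le\Theta_{jj}\le1$ for all $j$.

**Step 3: Regression errors.** Fix $i$ and write $N=N(i)$. Then $Y_i=Y_N\beta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of the columns other than $i$, and
$$\sigma^2=\frac1{\Theta_{ii}}\le2\rho,\qquad|\beta_j|=\frac{|\Theta_{ij}|}{\Theta_{ii}}\ge\frac\kappa{\sqrt{2\rho}}=3\tau\quad(j\in N).$$
We extend vectors by zeros where necessary. Condition on the columns other than $i$, and suppose that they satisfy (11) for vectors vanishing at $i$. Put
$$M=\frac{n'}{8\rho^2},\qquad q=2pe^{-M\tau^2/8}=2p\exp\Big(-\frac{n'\kappa^2}{1152\rho^3}\Big).$$
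Since $\rho^3=C_1^3\sqrt{1+z}$, (10) gives $q\le\delta/(12p)$ for sufficiently large $C$.

Let $A\subseteq[p]\setminus N[i]$ with $|A|\le d$, and set $U=N\cup A$. The error $e^A=\hat\beta^U-\beta$ has law $\mathcal N(0,\sigma^2(Y_U^TY_U)^{-1})$. By (11) and (2),
$$\big[(Y_U^TY_U)^{-1}\big]_{jj}=\max_{0\ne v\in\mathbb R^U}\frac{v_j^2}{\|Yv\|^2}\le\frac\rho{n'}.$$
It follows that $\mathbb P[\|e^A\|_\infty>\tau]\le2pe^{-n'\tau^2/(4\rho^2)}\le q$. Define
$$f_A=\min\big\{\|Y_U(e^A-h)\|:\ h\in\mathbb R^U,\ \|h\|_\infty\le\tau\big\}.$$
The vector $Y_Ue^A$ is an orthogonal projection of $\xi$, so $f_A$ is $1$-Lipschitz in $\xi$. It vanishes with probability at least $1/2$. Gaussian isoperimetry therefore gives
$$\mathbb P[f_A\ge t]\le e^{-t^2/(4\rho)}\qquad(t>0).\tag{12}$$
Moreover, $\beta+h\in B(N,U)$ whenever $\|h\|_\infty\le\tau$. Hence $\Delta(N,U)\le f_A$.

**Step 4: The tournament.** For $A\ne\emptyset$, let $v_A$ minimize $\|v\|_\Sigma$ among vectors supported in $N\cup A$ that satisfy $|v_j|\ge\tau$ on $A$.

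Consider a competitor $S'$ with $S'\setminus N=A$, so that $N\cup S'=U$. Elements of $B(S',U)$ and $B(N,U)$ differ by at least $\tau$ in every coordinate of $A$. The triangle inequality and (11) give
$$\Delta(N,U)+\Delta(S',U)\ge\sqrt{n'/\rho}\;\|v_A\|_\Sigma.$$
Thus $N$ beats all these competitors if $f_A<\frac12\sqrt{n'/\rho}\,\|v_A\|_\Sigma$. By (12), this condition fails with probability at most $e^{-M\|v_A\|_\Sigma^2/2}$.

If $j\in A\setminus A'$, then $|(v_A)_j|\ge\tau$ and $(v_{A'})_j=0$. The vectors $v_A$, together with $0$, are therefore at pairwise $\ell_\infty$-distance at least $\tau$. Lemma A.1 bounds the sum of the failure probabilities over all $A\neq\emptyset$ by $2q$.

It remains to consider $S'\subsetneq N$. With probability at least $1-q$, we have $\|e^\emptyset\|_\infty\le\tau$. In that case, $\hat\beta^N$ lies in $B(N,N)$ and outside the closed set $B(S',N)$. Since $Y_N$ is injective, $\Delta(N,N)=0<\Delta(S',N)$.

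Summing over the nodes and adding the three exceptional events of Steps 1 and 2, the error probability is at most $3pq+3\delta/4\le\delta$.

**Lower bound:** We combine Lemma C.1 with single-edge and clique ensembles of the kind used in [3].

First, consider the $\binom p2$ models $\Theta=I+\kappa(e_ie_j^T+e_je_i^T)$. For $\kappa\le1/2$, the Kullback–Leibler divergence of each from $\mathcal N(0,I)$ is
$$\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2)\le\kappa^2.$$
Fano's inequality gives $n^*\kappa^2\ge\frac12\log\binom p2-\log2$. For $p\ge4$, this implies $n^*\ge c\kappa^{-2}\log p$, which also proves the full claim when $d\le12$.

Now let $d\ge13$. Lemma C.1 gives $n^*\ge d-3\ge k/2$. Consider the models $\Theta=I+\mathbf 1_S\mathbf 1_S^T$ with $|S|=k$, whose edges have strength $1/2$. By (9), their likelihood ratios are at most $(1+k)^{n/2}$. Hence (8) gives $P^*(n)\le(1+k)^{n/2}/\binom pk$, and so
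$$n^*+1\ge\frac{k\log(p/k)}{\log k}.$$
Together these bounds yield $k\log p/\log k\le3n^*+1\le4n^*$. Combining this with the single-edge bound proves part (ii). ∎

## E Proof for the Setting of One Neighborhood (Corollary 3.3)

In Appendix D, Steps 1 and 2 use only the degree bound. Steps 3 and 4 use the strength of the edges at node $i$ alone. The upper bound therefore applies without change.

For the lower bound, first suppose that $d\kappa^2\le1$. Apply the single-edge argument to the $p-1$ possible edges at node $1$. It gives a lower bound of order $\kappa^{-2}\log p$, which is comparable to $d\log p/\log(1+d\kappa^2)$.

Now suppose that $d\kappa^2>1$. For each $d$-set $S\subseteq\{2,\dots,p\}$, take $\Theta=I+vv^T$ with $v=e_1+2\kappa\mathbf 1_S$. The maximum degree is $d$, and $N(1)=S$. Each edge at node $1$ has strength
$$\frac{2\kappa}{\sqrt{2(1+4\kappa^2)}}\ge\kappa.$$
By (8) and (9), the average success probability is at most $(2+4d\kappa^2)^{n/2}/\binom{p-1}d$. For $d\le\sqrt p$ and large $p$, success with probability $1/2$ therefore requires
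$$n\ge\frac{2\big(\log\binom{p-1}d-\log2\big)}{\log(2+4d\kappa^2)}\ge\frac{c\,d\log p}{\log(1+d\kappa^2)}.$$
∎
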